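# ITERATIVE REGULARIZATION OF INFINITE QUALIFICATION FOR QUADRATIC MINIMIZATION PROBLEMS WITH AN ARBITRARY CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of projections needed to minimize $\|Au-f\|$ on an arbitrary closed convex set by a logarithmic integral of the spectral tail of the solution. For exact data the bound is attained by one iteration that uses spectral projections of $|A|$ and no information about the solution. If the spectrum of $|A|$ is $[0,\|A\|]$, it is optimal in the worst case among deterministic methods, up to constants. A second iteration uses only $A$, $A^*$ and the projection onto the set. Under the power source condition of any order $p$, its errors after $O(k)$ steps are $O(k^{-p})$ in the solution and $O(k^{-2p-2})$ in the functional, even if the constraint is active. It is stable under errors in $A$ and $f$. Methods that use $A$ only on the span of the set, as the standard projected and dual methods do, cannot guarantee a Hölder rate better than the square root of the noise level, however large $p$ is.

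2020 *Mathematics Subject Classification:* Primary 47A52; Secondary 65J20, 90C25, 90C60.

*Key words and phrases:* ill-posed problems, convex constraints, source conditions, iterative regularization, lower complexity bounds.

## 1. Introduction

Let $H$ and $F$ be real Hilbert spaces, $A:H\to F$ a linear operator with $\|A\|\leqslant1$, $f\in F$, and $U\subseteq H$ a closed convex set with metric projection $\Pi_U$. Our subject is the problem

$$J(u)=\tfrac12\|Au-f\|^2\to\inf,\quad u\in U. \tag{1.1}$$

We suppose that it is solvable and write $u_*$ for its normal solution, the solution of least norm. The available data are $A_\eta$ and $f_\delta$, where

$$\|A_\eta-A\|\leqslant\eta,\quad\|f_\delta-f\|\leqslant\delta,\quad\|A_\eta\|\leqslant1. \tag{1.2}$$

The data are called exact if $\eta=\delta=0$.

For $U=H$, both the accuracy and the cost of regularization are well understood under the power source condition

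$$u_*=|A|^ph,\quad\|h\|\leqslant\rho,\quad p>0,\qquad|A|=(A^*A)^{1/2}. \tag{1.3}$$

With exact data, $k$ steps of the conjugate gradient method, or of a suitable semi-iterative or Nesterov method, give the error $O(k^{-p})$. This holds for every $p$, and the order cannot be improved [**5**, **10**, **13**].

Jaćimović, Krnić and Obradović [**8**] proved that the *accuracy* known for $U=H$ under (1.3) is retained on every convex set, even when $Au_*\ne f$. Their approximation is the exact solution of a variational inequality containing a spectral function of $A_\eta^*A_\eta$. The *cost* is not considered in [**8**], and the known iterations are far from the unconstrained rates.

- The projected Landweber method converges weakly [**3**, **4**], and its accelerated version gives $J(u_k)-J(u_*)=O(k^{-2})$ [**1**].
- For $Au_*=f$, accelerated dual and primal-dual methods give the error $O(k^{-1})$ [**2**, **9**, **12**]. They assume the case $p=1$ of the projected source condition [**8**, **11**, **15**]

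$$u_*=\Pi_U(|A|^ph). \tag{1.4}$$

- The higher order estimates of [**15**, **18**] concern variational methods and require smoothness of the boundary or of the penalty.
- Restarted methods improve on $k^{-2}$ under a Hölder growth condition on a sublevel set [**17**]. An ill-posed problem need not satisfy such a condition.

Our aim is to find the cost for arbitrary convex sets and general source conditions. Let $E_\sigma$ be the spectral projection of $|A|$ for $[0,\sigma]$, and put

$$T(\sigma)=\|E_\sigma u_*\|,\qquad\Lambda_T(\varepsilon)=\int_0^\infty\ln_+\frac{T(\sigma)}{\varepsilon}\,\frac{d\sigma}{\sigma^2}, \tag{1.5}$$

where $\ln_+=\max\{\ln,0\}$. The letters $C$ and $c$ denote positive absolute constants. We prove the following.

(a) With exact data, one iteration reaches the accuracy $12\varepsilon$ after $C(1+\Lambda_T(\varepsilon))$ projected gradient steps, for all $U$, $f$ and $\varepsilon$. It uses the projections $E_\sigma$, but it does not know $T$ (Theorem 3.1).

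(b) If the spectrum of $|A|$ is $[0,1]$, this number of projections is optimal in the worst case among deterministic methods, up to constant factors in the number and in the accuracy. This holds on every class $T\leqslant\varphi$, where $\varphi$ is nondecreasing, $\varphi(0+)=0$, and $\varphi$ is constant on $[1/8,\infty)$ (Theorem 4.1).

(c) A second iteration needs no spectral projections. For exact data and every $p$ in (1.3), it gives

$$\|u^k-u_*\|\leqslant C_p\rho k^{-p},\qquad J(u^k)-J(u_*)\leqslant C_p\rho^2k^{-2p-2}$$

after $Ck$ applications of $A$, $A^*$ and $\Pi_U$. For inexact data it attains the accuracy of [**8**] (Theorem 3.2 and Corollary 3.1).

(d) No method that uses $A$ only on the span of $U$ can guarantee the accuracy $O(\delta^\nu)$ with $\nu>1/2$ for all $A$ and $U$, even if (1.3) holds for every $p$ (Theorem 4.2).

Statements (a) and (c) remain true when the constraint is replaced by a closed convex penalty with an available proximal mapping. If one knows that $Au_*=f$, the rates for $\|u^k-u_*\|$ can also be obtained by ignoring $U$ and projecting once at the end. The difficulty lies in an active constraint, $J'(u_*)\ne0$. Then the unconstrained problem has a different solution, or none.

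The methods combine several known ideas. From [**8**] we take the principle that only the lower part of the spectrum should be penalized. Garrigos, Rosasco and Villa [**7**] noticed that a least-squares functional has Hölder growth on source sets, which the Landweber iteration leaves invariant. A projection destroys this invariance, and we restore the smoothness by filtering between restarts. The restart test is similar to Nesterov's [**14**], and polynomial substitutes for spectral projections are used, for example, in [**6**].

Section 2 describes the two methods. Section 3 contains the upper bounds, and Section 4 the lower bounds.

## 2. Source conditions and iterative methods

**2.1. Spectral tails.** Every condition $u_*=\varphi(|A|)h$ with nondecreasing $\varphi\geqslant0$ implies $T\leqslant\|h\|\varphi$. We therefore work directly with $T$, as in [**16**]. For a nondecreasing $\varphi\geqslant0$, the integral $\Lambda_\varphi$ is defined as in (1.5).

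The integral $\Lambda_T(\varepsilon)$ is finite for all $\varepsilon>0$ exactly when $u_*\in\overline{R(A^*)}$. This always holds for injective $A$. Other normal solutions are covered by Proposition 3.1.

**Example 2.1.** Condition (1.3) gives $T(\sigma)\leqslant\rho\sigma^p$, and hence $\Lambda_T(\varepsilon)\leqslant p(\rho/\varepsilon)^{1/p}$. If $T=0$ on $(0,\tau)$, then $\Lambda_T(\varepsilon)\leqslant\tau^{-1}\ln_+(\|u_*\|/\varepsilon)$. In the latter case statement (a) gives linear convergence, although the problem may be ill-posed.

**2.2. The inner iteration.** For $0<s\leqslant1$ put

$$|x|_s^2=\|x\|^2+\frac{\|A_\eta x\|^2}{s^2},\qquad N(s)=\frac{\delta+\eta\|u_*\|}{s}+\frac{\eta\|Au_*-f\|}{s^2}.$$

Given $z\in H$, let $v$ be the minimizer on $U$ of

$$G(u)=\tfrac12\|A_\eta u-f_\delta\|^2+\tfrac{s^2}2\|u-z\|^2.$$

The gradient of $G$ is 2-Lipschitz. By [**1**, Theorem 4.4], whose proof is valid in Hilbert space, $n$ steps of the accelerated projected gradient method (FISTA), started at any $w\in H$, give $u\in U$ with

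$$\tfrac{s^2}2|u-v|_s^2\leqslant G(u)-G(v)\leqslant4n^{-2}\|w-v\|^2. \tag{2.1}$$

The left inequality follows from the optimality of $v$. Each step applies $A_\eta$, $A_\eta^*$ and $\Pi_U$ once. We denote by $Q_s(z)$ the result for $w=z$ and $n=\lceil6/s\rceil$.

**Lemma 2.1.** *Let $u=Q_s(z)$, $R=\|z-u_*\|$ and $d=\|u-z\|$. Then*

$$|u-u_*|_s\leqslant2(R+N(s)). \tag{2.2}$$

*If the data are exact, then also*

$$d\leqslant\tfrac32R,\qquad J(u)-J(u_*)\leqslant s^2R^2, \tag{2.3}$$

*and, for every $\tau>0$ with $E_\tau z=0$,*

$$R\leqslant2T(\tau)+(4+2s^2/\tau^2)\,d. \tag{2.4}$$

*Proof.* Put $e=v-u_*$. The optimality conditions for $v$ and $u_*$ give

$$\langle A_\eta v-f_\delta,A_\eta e\rangle+s^2\langle v-z,e\rangle\leqslant0\leqslant\langle Au_*-f,Ae\rangle. \tag{2.5}$$

We have $A_\eta v-f_\delta=A_\eta e+(Au_*-f)+\xi$ with $\|\xi\|\leqslant\delta+\eta\|u_*\|$. Therefore

$$\|A_\eta e\|^2\leqslant s^2\langle z-v,e\rangle+(\delta+\eta\|u_*\|)\|A_\eta e\|+\eta\|Au_*-f\|\,\|e\|. \tag{2.6}$$

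It follows that $|e|_s^2\leqslant\langle z-u_*,e\rangle+N(s)|e|_s$. Hence $|e|_s\leqslant R+N(s)$ and $\|z-v\|\leqslant2R+N(s)$. By (2.1), $|u-v|_s\leqslant\frac12\|z-v\|$, and (2.2) follows.

Now let the data be exact. By (2.6), $\langle z-v,e\rangle\geqslant0$, so both $\|z-v\|$ and $\|e\|$ are at most $R$. Also

$$\tfrac12\|z-v\|\leqslant d\leqslant\tfrac32\|z-v\|,\qquad J(u)\leqslant G(v)+\tfrac19s^2R^2\leqslant G(u_*)+\tfrac19s^2R^2.$$

This proves (2.3). Finally, (2.6) gives $\|Ae\|^2\leqslant2s^2dR$. If $E_\tau z=0$, then

$$R\leqslant T(\tau)+\|z-v\|+\|(I-E_\tau)e\|\leqslant T(\tau)+2d+\frac s\tau\sqrt{2dR}\leqslant T(\tau)+2d+\frac R2+\frac{s^2}{\tau^2}d,$$

which is (2.4). □

Thus $Q_s$ makes the error small in the part of the spectrum well above $s$. In the lower part it may create a new error as large as the old one. Both methods below remove that new error by filtering.

**2.3. A method with spectral cut-off.** *Method I* is defined for exact data. Put $z_0=0$ and $\sigma_0=1/2$. Cycle $j=0,1,\dots$ computes

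$$u_j=Q_{\sigma_j/64}(z_j),\qquad d_j=\|u_j-z_j\|,\qquad z_{j+1}=(I-E_{\sigma_j})u_j,$$

$$\sigma_{j+1}=\begin{cases}\sigma_j/2,&\text{if } j\geqslant1,\ \sigma_j=\sigma_{j-1}\text{ and } d_j>d_{j-1}/2,\\ \sigma_j,&\text{otherwise.}\end{cases}$$

We call $\sigma_j$ the level of the cycle. The cycle consists of $384/\sigma_j$ projected gradient steps and one spectral projection.

**2.4. A method with polynomial filters.** If $\chi$ is an even polynomial, then $\chi(|A_\eta|)x$ is computed with $\deg\chi$ applications of $A_\eta$ and $A_\eta^*$. The following construction by Jackson kernels is standard.

**Lemma 2.2.** *For $0<a<b\leqslant1$ and an integer $n\geqslant1$, there is an even polynomial $\chi=\chi[a,b,n]$ of degree at most $Cn/(b-a)$ such that*

$$0\leqslant\chi\leqslant1\ \text{on }[0,1],\qquad\chi\leqslant2^{-n}\ \text{on }[0,a],\qquad1-\chi\leqslant2^{-n}\ \text{on }[b,1].$$

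*Proof.* Let $l=\lceil40/(b-a)\rceil$, and consider the $\pi$-periodic kernel $(\sin l\vartheta/(l\sin\vartheta))^{2n}$. It is at least $4^{-n}$ for $|\vartheta|\leqslant1/l$, and at most $(\pi/(2l\vartheta))^{2n}$ for $0<|\vartheta|\leqslant\pi/2$. So the fraction of its mass on $[-\pi/2,\pi/2]$ that lies in $|\vartheta|\geqslant20/l$ is at most $20(\pi/20)^{2n}\leqslant2^{-n}$.

Convolve the normalized kernel with the indicator of $\{|\sin\vartheta|>(a+b)/2\}$. The result is an even $\pi$-periodic trigonometric polynomial. It therefore equals $\chi(\sin\vartheta)$ for an even polynomial $\chi$ of degree at most $2nl$. The required bounds hold because $|\sin\vartheta|$ is 1-Lipschitz and $20/l\leqslant(b-a)/2$. □

An accurate filter after every restart would be too expensive. We arrange the filters recursively, so that the accurate ones are used rarely. For $0<\sigma\leqslant1$ and an integer $n\geqslant1$, put $L=\lceil\log_2(n+1)\rceil$ and $\tau_l=\frac\sigma2(1+l/L)$. Define

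$$\begin{aligned}P_0(z)&=z+\chi[\sigma/4,\sigma/2,6](|A_\eta|)\,\big(Q_{\sigma/100}(z)-z\big),\\ P_{l+1}(z)&=P_l\Big(z+\chi[\tau_l,\tau_{l+1},2^l+14](|A_\eta|)\,\big(P_l(z)-z\big)\Big),\quad0\leqslant l<L,\end{aligned} \tag{2.7}$$

and set $P_{\sigma,n}=P_L$.

*Method II* has one parameter, $k=2^m$ with $m\geqslant1$. Put

$$s_i=\frac{2^i}k,\qquad n_i=15+\sum_{l=1}^i\Big\lceil\frac{2^l}{l^4}\Big\rceil,\qquad r_i=\prod_{l=i}^{m-1}\big(1-\chi[s_l,s_{l+1},n_l]\big).$$

Starting from $x_m=0$, compute

$$x_i=P_{s_i,n_i}\big(x_{i+1}-r_i(|A_\eta|)x_{i+1}\big),\quad i=m-1,\dots,0,\qquad u^k=Q_{1/k}(x_0)\in U. \tag{2.8}$$

## 3. Convergence of the iterative methods

We begin with an auxiliary result on the recursion (2.7). An *operation* is one application of $A_\eta$, $A_\eta^*$ or $\Pi_U$. The spectral projection of $|A_\eta|$ for $[0,\sigma]$ is denoted by $E^\eta_\sigma$.

**Lemma 3.1.** *The evaluation of $P_{\sigma,n}$ takes at most $Cn\ln^2(n+1)/\sigma$ operations. With $K=4000$, for every $z\in H$,*

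$$\|P_{\sigma,n}(z)-u_*\|\leqslant K\big(\|E^\eta_\sigma(z-u_*)\|+N(\sigma)\big)+2^{-n}\|z-u_*\|.$$

*Proof.* Put $\varepsilon_l=2^{-2^l}/3$, $K_0=2000$ and $K_{l+1}=K_l(1+3\varepsilon_l)$. Then $\varepsilon_{l+1}=3\varepsilon_l^2$. Also $K_l\leqslant K$, since $\prod_{l\geqslant0}(1+2^{-2^l})=2$. We show by induction that, for all $z$,

$$\|P_l(z)-u_*\|\leqslant K_l\big(\|E^\eta_{\tau_l}(z-u_*)\|+N(\sigma)\big)+\varepsilon_l\|z-u_*\|. \tag{3.1}$$

Write $R=\|z-u_*\|$, and write $\chi$ for $\chi(|A_\eta|)$. We use the identity

$$z+\chi(u-z)-u_*=\chi(u-u_*)+(I-\chi)(z-u_*). \tag{3.2}$$

For $l=0$, let $s=\sigma/100$ and $u=Q_s(z)$. By (2.2),

$$\|\chi(u-u_*)\|\leqslant\frac{\|u-u_*\|}{64}+\frac4\sigma\|A_\eta(u-u_*)\|\leqslant\frac{R+N(s)}8.$$

The second term in (3.2) has norm at most $\|E^\eta_{\tau_0}(z-u_*)\|+R/64$. Since $N(s)\leqslant10^4N(\sigma)$, we obtain (3.1).

Suppose that (3.1) holds for $l$. Put $a=\|E^\eta_{\tau_{l+1}}(z-u_*)\|+N(\sigma)$ and $b=\|P_l(z)-u_*\|$, so that $b\leqslant K_la+\varepsilon_lR$. Let $z'$ be the argument of the outer $P_l$ in (2.7). The accuracy of the filter is $\theta=2^{-2^l-14}\leqslant\varepsilon_l/K$, and (3.2) gives

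$$\|E^\eta_{\tau_l}(z'-u_*)\|+N(\sigma)\leqslant\theta b+a,\qquad\|z'-u_*\|\leqslant b+a+\theta R.$$

Applying (3.1) at $z'$, we get

$$\|P_{l+1}(z)-u_*\|\leqslant2\varepsilon_lb+(K_l+\varepsilon_l)a+\varepsilon_l^2R\leqslant K_{l+1}a+\varepsilon_{l+1}R.$$

This completes the induction. The case $l=L$ gives the required estimate.

There are $2^L\leqslant2(n+1)$ calls of $P_0$, each of cost at most $C/\sigma$. For each $l<L$ there are $2^{L-l-1}$ filters of degree at most $C2^lL/\sigma$. The total cost is at most $C2^LL^2/\sigma$. □

We now turn to the main upper bounds.

**Theorem 3.1.** *Let the data be exact, and let $\varepsilon>0$ satisfy $\Lambda_T(\varepsilon)<\infty$. Then there is an index $j_*$ such that the iterates of Method I satisfy*

$$\|u_j-u_*\|\leqslant12\varepsilon\quad\text{for all } j\geqslant j_*,$$

*and the cycles $0,\dots,j_*$ contain together at most $C(1+\Lambda_T(\varepsilon))$ projected gradient steps.*

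*Proof.* Put $R_j=\|z_j-u_*\|$. The levels do not increase, so $E_{\sigma_j}z_j=0$. Lemma 2.1 gives

$$R_{j+1}\leqslant T(\sigma_j)+\frac{\|A(u_j-u_*)\|}{\sigma_j}\leqslant T(\sigma_j)+\frac{R_j}{32}, \tag{3.3}$$

$$R_j\leqslant2T(\tau)+5(\sigma_j/\tau)^2d_j,\quad0<\tau\leqslant\sigma_j. \tag{3.4}$$

First we show that a level is never left too early. Suppose that $\sigma_{j-1}=\sigma_j=\sigma$ and $d_j>d_{j-1}/2$. By (2.3), (3.3) and (3.4),

$$d_j\leqslant\tfrac32R_j\leqslant\tfrac32T(\sigma)+\tfrac3{64}\big(2T(\sigma)+5d_{j-1}\big)\leqslant2T(\sigma)+\tfrac14d_{j-1}.$$

Hence $d_{j-1}\leqslant8T(\sigma)$. We obtain in turn $R_{j-1}\leqslant42T(\sigma)$, $R_j\leqslant3T(\sigma)$ and $R_{j+1}\leqslant2T(\sigma)$. Since also $R_0=T(1)$, we have

$$R_j\leqslant2T(2\sigma_j)\quad\text{in the first cycle of every level.} \tag{3.5}$$

Let $j_*$ be the first index with $R_{j_*}\leqslant5\varepsilon$. Its existence will follow from the count below. For $j\geqslant j_*$ we have $T(\sigma_j)\leqslant T(\sigma_{j_*})\leqslant R_{j_*}$. So (3.3) gives $R_j\leqslant6\varepsilon$, and (2.2) gives $\|u_j-u_*\|\leqslant12\varepsilon$.

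It remains to show that the method does not stay too long at any level. Let $\tau$ be the largest of the numbers $1,\frac12,\frac14,\dots$ with $T(\tau)\leqslant2\varepsilon$. It exists because $\Lambda_T(\varepsilon)<\infty$. If $\tau=1$, then $j_*=0$ and we are done. Otherwise $T>2\varepsilon$ on $[2\tau,\infty)$, and so

$$\Lambda_T(\varepsilon)\geqslant\frac{\ln2}{2\tau}. \tag{3.6}$$

By (3.5), the first cycle of level $\tau/2$ has $R_j\leqslant4\varepsilon$. Thus all cycles before $j_*$ have levels $\sigma\geqslant\tau$, and cycle $j_*$ has level at least $\tau/2$.

Let $n(\sigma)$ be the number of cycles of level $\sigma$ before $j_*$. In each of them $R_j>5\varepsilon$, so (3.4) gives $d_j>\varepsilon\tau^2/(5\sigma^2)$. In the first of them $d_j\leqslant3T(2\sigma)$, by (2.3) and (3.5). In each later one, except possibly the last, $d_j\leqslant d_{j-1}/2$. Consequently

$$n(\sigma)\leqslant6+2\log_2\frac\sigma\tau+\log_2\frac{T(2\sigma)}\varepsilon.$$

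In particular, $j_*$ is finite. Since $T$ is nondecreasing,

$$\frac1\sigma\ln\frac{T(2\sigma)}\varepsilon\leqslant4\int_{2\sigma}^{4\sigma}\ln_+\frac{T(t)}\varepsilon\,\frac{dt}{t^2}.$$

Summation over $\sigma=\tau,2\tau,\dots,1/2$ gives $\sum n(\sigma)/\sigma\leqslant C/\tau+C\Lambda_T(\varepsilon)$. Cycle $j_*$ adds at most $768/\tau$ steps, and (3.6) completes the proof. □

For Method II put

$$\Phi(t)=\exp\Big(-\frac{t}{30\ln^4(e+t)}\Big).$$

This function decreases faster than any power of $t$.

**Theorem 3.2.** *Suppose that (1.2) holds. Method II takes at most $Ck$ operations, and*

$$\|u^k-u_*\|+k\|A_\eta(u^k-u_*)\|\leqslant C\Big(\|\Phi(k|A_\eta|)u_*\|+k(\delta+\eta\|u_*\|)+k^2\eta\|Au_*-f\|\Big). \tag{3.7}$$

*If the data are exact, then also*

$$J(u^k)-J(u_*)\leqslant Ck^{-2}\|\Phi(k|A|)u_*\|^2. \tag{3.8}$$

*Proof.* We have $2^i(i+1)^{-4}\leqslant n_i\leqslant C2^i(i+1)^{-4}$. By Lemma 3.1, $P_{s_i,n_i}$ costs at most $Ck(i+1)^{-2}$ operations. By Lemma 2.2,

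$$\deg r_i\leqslant C\sum_{l\geqslant i}n_l/s_l\leqslant Ck(i+1)^{-3}.$$

So the total cost is at most $Ck$.

Put $\theta_i=2^{-n_i}$ and $\theta_{-1}=1$. Define $W$ on $[0,1]$ by $W(t)=1$ for $t<s_1$, and $W(t)=\theta_{l-1}$ for $s_l\leqslant t<s_{l+1}$, $l\geqslant1$. On the latter interval $n_{l-1}\geqslant kt/(4\log_2^4(kt))$. Hence $W(t)\leqslant2\Phi(kt)$ on $[0,1]$.

The polynomials $r_i$ satisfy

$$0\leqslant r_i\leqslant1\ \text{ and }\ \theta_{i-1}r_i\leqslant W\ \text{ on }[0,1],\qquad1-r_i\leqslant\sum_{l\geqslant i}\theta_l\leqslant2\theta_i\ \text{ on }[0,s_i]. \tag{3.9}$$

To check the comparison with $W$, note that $W\geqslant\theta_{i-1}$ on $[0,s_{i+1})$. On $[s_l,s_{l+1})\cap[0,1]$ with $l>i$, the factor of $r_i$ with index $l-1$ is at most $\theta_{l-1}$.

Let $e_i=\|x_i-u_*\|$. The argument of $P_{s_i,n_i}$ in (2.8) differs from $u_*$ by

$$(I-r_i(|A_\eta|))(x_{i+1}-u_*)-r_i(|A_\eta|)u_*.$$

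Therefore Lemma 3.1 and (3.9) give

$$e_i\leqslant3K\theta_ie_{i+1}+2K\big(\|r_i(|A_\eta|)u_*\|+N(1/k)\big).$$

Put $\tilde e_i=\theta_{i-1}e_i$ and $D=\|W(|A_\eta|)u_*\|+N(1/k)$. Using (3.9) again, we obtain

$$\tilde e_i\leqslant3K\theta_{i-1}\tilde e_{i+1}+2KD,\qquad\tilde e_m=\theta_{m-1}\|u_*\|\leqslant D.$$

For $i\geqslant1$ we have $3K\theta_{i-1}\leqslant1/2$. Hence $\tilde e_1\leqslant4KD$ and $e_0\leqslant(12K^2+2K)D$. Estimates (3.7) and (3.8) now follow from (2.2) and (2.3) with $z=x_0$ and $s=1/k$. □

Estimate (3.8) is the usual bound for accelerated methods, with $\|u_*\|$ replaced by, essentially, the norm of the part of $u_*$ below the spectral level $1/k$.

**Corollary 3.1.** (a) *If (1.3) holds and the data are exact, then*

$$\|u^k-u_*\|\leqslant C_p\rho k^{-p},\qquad J(u^k)-J(u_*)\leqslant C_p\rho^2k^{-2p-2}.$$

(b) *Suppose that (1.2) and (1.3) hold, and let $\delta,\eta\to0$. If $Au_*=f$ and $1/k\asymp(\delta+\eta)^{1/(p+1)}$, then*

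$$\|u^k-u_*\|=O\big((\delta+\eta)^{p/(p+1)}\big).$$

*If $Au_*\ne f$ and $1/k\asymp\delta^{1/(p+1)}+\eta^{1/(p+2)}$, then*

$$\|u^k-u_*\|=O\big(\delta^{p/(p+1)}+\eta^{p/(p+2)}\big).$$

(c) *Let the data be exact and $\lambda=2+\Lambda_T(\varepsilon)<\infty$. If $k/\ln^4(e+k)\geqslant60\lambda$, then $\|u^k-u_*\|\leqslant C\varepsilon$. Thus $C\lambda\ln^4\lambda$ operations suffice for this accuracy.*

*Proof.* Part (a) follows from $\sup_tt^p\Phi(t)<\infty$. For (b) we use the inequality

$$\||A_\eta|^p-|A|^p\|\leqslant C_p(1+|\ln\eta|)\eta^{\min\{1,p\}}$$

from [**19**, p. 93]; see also [**8**, Lemma 3.2]. It gives $\|\Phi(k|A_\eta|)u_*\|\leqslant C_p\rho k^{-p}+o(\eta^{p/(p+1)})$, which we insert in (3.7).

For (c), the monotonicity of $T$ gives $\lambda\geqslant\sigma^{-1}\ln_+(T(\sigma)/\varepsilon)$, so $T(\sigma)\leqslant\varepsilon e^{\lambda\sigma}$. Also $\Phi(kt)\leqslant e^{-2\lambda t}$ on $[0,1]$. Hence

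$$\|\Phi(k|A|)u_*\|\leqslant\sum_{j\geqslant0}e^{-2j}\,T\Big(\frac{j+1}\lambda\Big)\leqslant5\varepsilon.\qquad\square$$

**Remark 3.1.** Let $\Psi$ be a proper, convex, lower semicontinuous functional, and let $u_*$ minimize $J+\Psi$. Replace $\Pi_U$ in the inner iteration by the proximal mapping of $\Psi/2$. Then (2.1) holds for $G+\Psi$, and (2.5) holds with $\Psi(u_*)-\Psi(v)$ in place of the middle zero. So Lemma 2.1 remains true, with $J+\Psi$ in (2.3). The constraint was used nowhere else. Thus Theorems 3.1 and 3.2 and Corollary 3.1 hold for $J+\Psi$, with constants independent of $\Psi$.

A simple safeguard gives convergence also when $u_*\notin\overline{R(A^*)}$, together with rates under (1.4).

**Proposition 3.1.** *For exact data, one can compute in $Ck$ operations points $\hat u^k\in U$, $k=2,4,8,\dots$, with the following properties.*

(a) *They converge to $u_*$ for every solvable problem (1.1).*

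(b) *Their error is $O(k^{-p})$ under (1.3) with any $p>0$.*

(c) *Their error is $O(k^{-p}+k^{-1}\ln k)$ under (1.4) with $0<p\leqslant1$.*

*Proof.* Let $v_j$ be the Tikhonov approximation, that is, the point $v$ of Subsection 2.2 for $z=0$ and $s=2^{-j}$. It is classical that $v_j\to u_*$; see [**8**, **15**]. Under (1.4) with $p\leqslant1$, inequality (2.6) gives, for $e=v_j-u_*$,

$$|e|_s^2\leqslant-\langle u_*,e\rangle\leqslant-\langle|A|^ph,e\rangle\leqslant\|h\|s^p|e|_s.$$

Put $w_0=0$, and obtain $w_j$ from $w_{j-1}$ by $12\cdot2^j$ accelerated steps for the problem that defines $v_j$. By (2.1),

$$\|w_j-u_*\|\leqslant\tfrac14\|w_{j-1}-u_*\|+\tfrac54\|v_j-u_*\|.$$

So $w_j\to u_*$, and the error is $O(2^{-jp})$ under (1.4) with $p\leqslant1$.

For $k=2^m$, let $\hat u^k$ be the projection of $u^k$ onto the ball with center $w_m$ and radius $m/k$. It lies on the segment $[w_m,u^k]\subseteq U$, and (a) and (c) follow. Condition (1.3) implies (1.4) with the exponent $\min\{p,1\}$. If $p\leqslant1$, both ends of the segment have error $O(k^{-p})$. If $p>1$, then $\|u^k-w_m\|=O(1/k)$, so $\hat u^k=u^k$ for large $k$. This proves (b). □

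## 4. Lower bounds

**4.1. The number of projections.** A *method with $k$ projections* knows $A$ and $f$ completely and may perform any computation with them. It learns about $U$ only through the values $\Pi_Uw_1,\dots,\Pi_Uw_k$. Each point $w_l$, and the output $\hat u\in H$, is a deterministic function of the preceding answers.

The proof below uses a chain of hidden orthonormal vectors, as in [**13**] and, for proximal oracles, in [**20**]. Here the spectral levels of the vectors vary along the chain, so that the solution follows a prescribed tail.

**Theorem 4.1.** *Let the spectrum of $|A|$ be $[0,1]$. Let $\varphi:(0,\infty)\to[0,\infty)$ be nondecreasing, constant on $[1/8,\infty)$, and such that $\varphi(0+)=0$. Let $\varepsilon>0$ and*

$$k<c_0\Lambda_\varphi(8\varepsilon),\qquad c_0=e^{-9}/2.$$

*Then for every method with $k$ projections there are $f\in F$ and a finite-dimensional subspace $U$ such that (1.1) has a unique solution, $T\leqslant\varphi$, and $\|\hat u-u_*\|\geqslant2\varepsilon$.*

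*Proof.* Put $\rho=\varphi(1/8)$. Since $\Lambda_\varphi(8\varepsilon)>0$, we have $8\varepsilon<\rho$. For $0<t\leqslant\rho$ let $g(t)=\inf\{\sigma:\varphi(\sigma)\geqslant t\}$. This function is nondecreasing, with values in $(0,1/8]$. By Fubini's theorem,

$$\Lambda_\varphi(8\varepsilon)=\int_{8\varepsilon}^\rho\frac{dt}{t\,g(t)}. \tag{4.1}$$

*Step 1: the coefficients of the solution.* Given $0<\gamma_0\leqslant\gamma_1\leqslant\dots\leqslant1/2$ and $t_0=t_1>0$, define $t_2,t_3,\dots$ by

$$q_i-\gamma_i^2p_i=q_{i-1}+\gamma_{i-1}^2p_{i-1},\qquad p_i=t_{i+1}+t_i,\quad q_i=t_{i+1}-t_i. \tag{4.2}$$

We claim that $0\leqslant q_i\leqslant\gamma_ip_i$. This holds for $i=0$. Suppose that it holds up to $i-1$, and let $S\geqslant0$ be the right-hand side of the recurrence. Then $(1-\gamma_i^2)q_i=S+2\gamma_i^2t_i\geqslant0$, and

$$(1+\gamma_i)(q_i-\gamma_ip_i)=S-2\gamma_it_i\leqslant S-2\gamma_{i-1}t_i=(1-\gamma_{i-1})(q_{i-1}-\gamma_{i-1}p_{i-1})\leqslant0.$$

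This proves the claim. It follows that

$$t_i\leqslant t_{i+1}\leqslant\frac{1+\gamma_i}{1-\gamma_i}\,t_i\leqslant\min\{3,e^{3\gamma_i}\}\,t_i. \tag{4.3}$$

In particular, $M_i=(t_1^2+\dots+t_i^2)^{1/2}$ satisfies $M_{i+1}\leqslant4M_i$.

Now we choose the numbers $\gamma_i$. Put $\gamma_0=4g(8\varepsilon)$, $m=\lceil1/\gamma_0\rceil$, and $\gamma_i=\gamma_0$ for $i<m$. Scale $t_1$ so that $M_m=2\varepsilon$. For $i\geqslant m$, as long as $4M_i\leqslant\rho$, put $\gamma_i=4g(4M_i)$ and compute $t_{i+1}$. The process stops at the first $n>m$ with $4M_n>\rho$. Then $M_n\leqslant\rho$. Put $\gamma_n=1/2$.

Let $m\leqslant i<n$ and $l=\lceil1/\gamma_i\rceil$. Then $l\leqslant i$ and $\gamma_il\leqslant3/2$. By (4.3), each of $t_{i+1-l},\dots,t_i$ is at least $e^{-9/2}t_{i+1}$. Hence

$$\ln\frac{M_{i+1}}{M_i}\leqslant\frac{t_{i+1}^2}{2M_i^2}\leqslant\frac{e^9\gamma_i}2.$$

Since $g\geqslant\gamma_i/4$ on $[4M_i,\rho]$, the interval $[4M_i,4M_{i+1}]$ contributes at most $2e^9$ to (4.1). Therefore $n-m\geqslant c_0\Lambda_\varphi(8\varepsilon)>k$, that is,

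$$n-k-1\geqslant m. \tag{4.4}$$

*Step 2: the problem.* Say that a unit vector $y$ has level $s\in(0,1/2]$ if $E_{s/2}y=0$ and $\|Ay\|=s$. Such a vector can be chosen orthogonal to any finite set. Indeed, the spectral subspaces for $(s/2,s)$ and $(s,1)$ are infinite-dimensional. Take in each a unit vector orthogonal to the set, and rotate one into the other until $\|Ay\|=s$.

Let $x_0,y_0,\dots,x_n,y_n$ be orthonormal vectors with pairwise orthogonal images under $A$, such that

- $y_i$ has level $\gamma_i/2$ for $0\leqslant i\leqslant n$;
- $x_0$ has level $\gamma_0/2$;
- $x_1,\dots,x_n$ have level $1/2$.

They can be chosen in any order, each orthogonal to $v$ and $A^*Av$ for all previously chosen $v$. The vectors

$$b_i=\tfrac12(y_{i-1}-x_{i-1}+y_i+x_i),\quad1\leqslant i\leqslant n,$$

are orthonormal. Put $U=\operatorname{span}\{b_1,\dots,b_n\}$ and $u_*=\sum_{i=1}^nt_ib_i$. For $1\leqslant i<n$, equation (4.2) gives

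$$16\langle Au_*,Ab_i\rangle=\gamma_{i-1}^2p_{i-1}+q_{i-1}+\gamma_i^2p_i-q_i=0.$$

Put $f=\beta Ax_n$ with $\beta=8\langle Au_*,Ab_n\rangle$. The number $\beta$ depends only on the $t_i$ and $\gamma_i$. Then $\langle Au_*-f,Ab_i\rangle=0$ for all $i$. Moreover,

$$\|Au\|\geqslant\tfrac12\gamma_0\|u\|,\quad u\in U. \tag{4.5}$$

So $u_*$ is the unique solution of (1.1).

We check that $T\leqslant\varphi$. For $\sigma\geqslant1/8$ we have $T(\sigma)\leqslant M_n\leqslant\rho$. Let $\sigma<1/8$. If $\gamma_0\geqslant4\sigma$, then $T(\sigma)=0$. Otherwise let $j<n$ be the last index with $\gamma_j<4\sigma$. Then $E_\sigma b_i=0$ for $i\geqslant j+2$, and $\sigma>g(4M_{\max\{j,m\}})$. Hence

$$T(\sigma)\leqslant M_{j+1}\leqslant4M_{\max\{j,m\}}\leqslant\varphi(\sigma).$$

*Step 3: the answers to the method.* Choose $x_n$ and $y_n$ first. This fixes $f$. When the method presents $w_l$, choose $x_{n-l}$ and $y_{n-l}$. Require that these vectors, and all vectors chosen later, be orthogonal to $w_1,\dots,w_l$. Whatever the later choices are,

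$$\Pi_Uw_l=\sum_{i>n-l}\langle w_l,b_i\rangle b_i.$$

This sum contains only vectors that have already been chosen, so we can return it as the answer.

When the method has produced $\hat u$, choose the remaining $x_i,y_i$, $i\leqslant n-k-1$, orthogonal to $\hat u$ as well. Then $\hat u\perp b_i$ for $i\leqslant n-k-1$. By (4.4), $\|\hat u-u_*\|\geqslant M_m=2\varepsilon$. □

**Corollary 4.1.** *Let $A$ and $\varphi$ be as in Theorem 4.1.*

(a) *Let $k_\varphi(\varepsilon)$ be the least number of projections with which a deterministic method guarantees $\|\hat u-u_*\|\leqslant\varepsilon$ for all solvable problems (1.1) with $T\leqslant\varphi$. Then*

$$c\,\Lambda_\varphi(8\varepsilon)\leqslant k_\varphi(\varepsilon)\leqslant C\big(1+\Lambda_\varphi(\varepsilon/12)\big).$$

(b) *For every $p>0$ and every method with $k\geqslant1$ projections and output in $U$, there is a problem satisfying (1.3) for which*

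$$\|\hat u-u_*\|\geqslant c_p\rho k^{-p},\qquad J(\hat u)-J(u_*)\geqslant c_p\rho^2k^{-2p-2}.$$

*Proof.* Part (a) combines Theorems 3.1 and 4.1. For (b), put $\tau=c_0/(2k)$ and $\varepsilon=\rho\tau^p/(8e)$. Apply Theorem 4.1 to the function $\varphi$ equal to $0$ on $(0,\tau)$ and to $\rho\tau^p$ on $[\tau,\infty)$. Then $\Lambda_\varphi(8\varepsilon)=1/\tau$, and $T\leqslant\varphi$ implies (1.3). Since $U$ is a subspace, $J(\hat u)-J(u_*)=\frac12\|A(\hat u-u_*)\|^2$. It remains to use (4.5) with $\gamma_0=4\tau$. □

The assumption on the spectrum holds, for example, for $A=(I-\Delta)^{-a/2}$ on $L^2(\mathbb R^d)$, $a>0$. We make no claim of optimality for a fixed compact operator.

**4.2. Saturation of the standard methods.** The filters in Methods I and II use the operator outside the span of $U$. We show that this cannot be avoided.

Let $\eta=0$. A regularization method assigns an element $\hat u\in H$ to $(A,U,f_\delta,\delta)$. We call it *intrinsic* if two operators that coincide on $U$ always give the same result. There is no restriction on its cost.

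Let $V$ be the closed span of $U$. Since $\Pi_U=\Pi_U\Pi_V$, the point $\Pi_U(x+A^*y)$ depends on $A$ only through $A|_V$. Hence the following methods, started at zero and with step sizes based on $\|A\|\leqslant1$, are intrinsic:

- constrained Tikhonov regularization and its recursively iterated form;
- the projected Landweber method and FISTA, with or without restarts;
- dual gradient, augmented Lagrangian and primal-dual hybrid gradient methods.

The parameter choice may be a priori, or may be based on the iterates and their residuals.

**Theorem 4.2.** *For every intrinsic method there is a problem (1.1) with the following properties. The set $U$ is a closed subspace, $Au_*=f$, and $E_{1/4}u_*=0$, so that $u_*\in R(|A|^p)$ for all $p$. For each $\delta=4^{-j}$, $j\geqslant1$, there is $f_\delta$ with $\|f_\delta-f\|\leqslant\delta$ and*

$$\|\hat u-u_*\|\geqslant\frac{\sqrt\delta}{\log_2(1/\delta)}.$$

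*Proof.* Let $H=\bigoplus_{j\geqslant1}\mathbb R^3$ and $F=\bigoplus_{j\geqslant1}\mathbb R^2$. Let $U$ consist of the vectors whose third coordinate vanishes in every block. For $\omega\in\{0,1\}^{\mathbb N}$ put

$$A^\omega=\bigoplus_j\frac12\begin{pmatrix}1&0&\omega_j\\0&2^{-j}&\omega_j\end{pmatrix},\qquad u^\omega=\bigoplus_j\frac1j\,(1,-\omega_j2^{-j},0),\qquad f^\omega=A^\omega u^\omega.$$

All these operators coincide on $U$ and are injective there. So $u^\omega$ is the unique solution for the data $A^\omega,f^\omega$.

If $\omega_j=0$, the $j$-th block of $u^\omega$ is a singular vector for the largest singular value $1/2$ of that block of the operator. If $\omega_j=1$, it is proportional to the difference of the two rows, and so it is orthogonal to the kernel. In this case the squares of the nonzero singular values are the eigenvalues of

$$\frac14\begin{pmatrix}2&1\\1&1+4^{-j}\end{pmatrix},$$

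which lie in $(1/16,3/4]$. Thus $\|A^\omega\|\leqslant1$ and $E_{1/4}u^\omega=0$.

We choose $\omega$ by induction. Given $\omega_1,\dots,\omega_{j-1}$, put $\delta=4^{-j}$ and $f_\delta=f^{(\omega_1,\dots,\omega_{j-1},0,0,\dots)}$. For every continuation of $\omega$,

$$\|f_\delta-f^\omega\|\leqslant\tfrac12\sum_{l\geqslant j}4^{-l}\leqslant\delta.$$

Since the method is intrinsic, its output for $(f_\delta,\delta)$ does not depend on the continuation. The second coordinate of the $j$-th block of this output differs by at least $2^{-j}/(2j)$ from one of the numbers $0$ and $-2^{-j}/j$. Choose $\omega_j$ accordingly. Then the error is at least $2^{-j}/(2j)=\sqrt\delta/\log_2(1/\delta)$. □

In particular, no intrinsic iteration satisfies an estimate $O(k^{-q}+k\delta)$ with $q>1$ on all these problems. By (3.7), Method II with $k\asymp\ln^2(1/\delta)$ solves each of them with the error $O(\delta\ln^2(1/\delta))$.

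## References

1. A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.
2. L. Calatroni, G. Garrigos, L. Rosasco, S. Villa, *Accelerated iterative regularization via dual diagonal descent*, SIAM J. Optim. **31** (2021), 754–784.
3. C. Clason, B. Kaltenbacher, E. Resmerita, *Regularization of ill-posed problems with non-negative solutions*, arXiv:1805.01722, 2018.
4. B. Eicke, *Iteration methods for convexly constrained ill-posed problems in Hilbert space*, Numer. Funct. Anal. Optim. **13** (1992), 413–429.
5. H. W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.
6. R. Frostig, C. Musco, C. Musco, A. Sidford, *Principal component projection without principal component analysis*, Proc. 33rd Int. Conf. Machine Learning, 2016.
7. G. Garrigos, L. Rosasco, S. Villa, *Convergence of the forward-backward algorithm: beyond the worst-case with the help of geometry*, Math. Program. **198** (2023), 937–996.
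8. M. Jaćimović, I. Krnić, O. Obradović, *On the convergence of a class of the regularization methods for ill-posed quadratic minimization problems with constraint*, Publ. Inst. Math., Nouv. Sér. **97(111)** (2015), 89–102.
9. Q. Jin, *Convergence rates of a dual gradient method for constrained linear ill-posed problems*, Numer. Math. **151** (2022), 841–871.
10. S. Kindermann, *Optimal-order convergence of Nesterov acceleration for linear ill-posed problems*, Inverse Probl. **37** (2021), 065002.
11. I. Krnić, M. M. Potapov, *Projective sourcewise representability of normal solutions to linear equations on convex sets*, Comput. Math. Math. Phys. **41**(9) (2001), 1251–1258.
12. D.-E. Mirciu, M. Benning, E. Resmerita, *Primal-dual methods and acceleration for Morozov and equality constrained regularization*, arXiv:2608.27106, 2026.
13. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.
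14. Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program. **140** (2013), 125–161.
15. A. Neubauer, *Tikhonov-regularization of ill-posed linear operator equations on closed convex sets*, J. Approx. Theory **53** (1988), 304–320.
16. A. Neubauer, *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*, SIAM J. Numer. Anal. **34** (1997), 517–527.
17. V. Roulet, A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim. **30** (2020), 262–289.
18. B. Sprung, T. Hohage, *Higher order convergence rates for Bregman iterated variational regularization of inverse problems*, Numer. Math. **141** (2019), 215–252.
19. G. M. Vainikko, A. Yu. Veretennikov, *Iterative Procedures in Ill-Posed Problems*, Nauka,Ceremony omitted; Moscow, 1986 (in Russian).
20. B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. **29**, 2016.
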